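# The Blocklength Needed to Transmit Correlation over the Bosonic Arbitrarily Varying Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Nötzel and Seitz showed that a sender who retains one half of a correlated optical state can communicate over a jammed 50:50 beam-splitter, however strong the jammer is. We determine how long this takes. As in their model, the jammer injects displaced thermal states with at most $P$ photons per use. Each of the sender's pulses is, before conditioning on the retained half, a displaced thermal state with at most $E$ photons. For fixed $E$ and $P\to\infty$, the least blocklength at which one bit can be sent with error probability at most $\lambda\le1/5$ is $e^{(\kappa+o(1))P}\ln(1/\lambda)$. The exponent $\kappa$ is $1/E$ if the conditional states of the pulses are classical, $\frac12(\frac1E+\frac1{E+1})$ if they are mixtures of Gaussian states, and $\ln(1+1/E)$ if they are arbitrary. The lower bounds hold for every quantum receiver, and homodyne detection attains them. For fixed $\lambda$, entanglement between pulses does not improve the last exponent. Transmitted correlation is thus exponentially slower than preshared randomness, and nonclassical light is exponentially faster than classical light.

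## 1 Introduction

The Arbitrarily Varying Channel (AVC) [1] describes communication in the presence of a jammer who knows the code. If the jammer can imitate a second sender, the channel is symmetrizable and its deterministic capacity vanishes [3, 4]. For the Gaussian AVC this happens as soon as the jammer has as much power as the sender [5]. A small amount of Common Randomness (CR) removes the obstruction [2], and so does an external correlated source [6]. Finite-blocklength bounds for discrete AVCs are given in [7].

For bosonic channels, CR-assisted capacities were obtained in [8, 9]. Nötzel and Seitz [10] asked how communication can start when nothing has been shared. In their model, a sender with $E$ photons per use and a jammer with $P\ge E$ photons per use meet at a beam-splitter, and the deterministic capacity is zero. The capacity becomes positive, for every $P$, once the sender may measure a retained mode that is correlated with the transmitted one. Both a Two-Mode Squeezed Vacuum (TMSV) and split thermal light serve this purpose. A version with finite alphabets, in which the CR-assisted capacity is reached, appears in [11].

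These results concern infinite blocklength. They do not separate the two light sources, and they leave the following question open: *How many pulses must be sent before the first bit gets through, and does the answer depend on the kind of correlation?*

In this work we answer the question to leading exponential order in $P$, for fixed $E$. With CR, $O(P/E)$ pulses suffice for a fixed error probability. With transmitted correlation, $e^{(\kappa+o(1))P}$ pulses are necessary and sufficient, where $\kappa$ depends on the states into which the sender's measurement steers the pulses:

| Conditional states | Exponent | Source used in our code | Value at $E=0.1$ |
|---|---|---|---|
| Mixtures of coherent states | $\kappa_c=\frac1E$ | Split thermal light with a bright retained mode | $10$ |
| Mixtures of Gaussian states | $\kappa_g=\frac12\left(\frac1E+\frac1{E+1}\right)$ | TMSV with homodyne detection | $5.45$ |
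| Arbitrary | $\kappa_q=\ln\left(1+\frac1E\right)$ | TMSV with a non-Gaussian measurement | $2.40$ |

We have $\kappa_c>\kappa_g>\kappa_q$ for every $E>0$. As $E\to0$, the ratio $\kappa_g/\kappa_c$ tends to $1/2$ and $\kappa_q/\kappa_c$ tends to $0$. We know of no earlier lower bound on the blocklength in this model.

The main work is the lower bound. A natural attack is to simulate the sender, heterodyne the simulated pulse, and inject the outcome. This attack exceeds the jammer's limit whenever vacuum noise pushes the outcome beyond $\sqrt P$, and it yields only the smaller exponent $1/(E+1)$. We show that the jammer can replace the outcome by a bounded one with the same low-order moments and hide the difference under its own thermal noise. The replacement is linear in the simulated state, so it also applies to entangled codewords.

Several ingredients are borrowed. The symmetrization inequality is that of [3, 5]. The fact that one photon of noise makes any state classical goes back to [12]. Comparing Gaussian mixtures through moments and Hermite expansions is a standard method in statistics [13, 14]. Our code combines list decoding with authentication, in the spirit of [15, 16], and the use of encoder noise for keyless authentication appears in [17].

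## 2 System Model and Result

**System Model.** Logarithms are natural. We write $\hat x=(\hat a+\hat a^\dagger)/\sqrt2$ and $\hat n=\hat a^\dagger\hat a$. Let $G_N$ be the circular Gaussian measure on $\mathbb C$ with $\int|z|^2G_N(dz)=N$. The displaced thermal states are $S_N(\alpha)=\int|\alpha+z\rangle\langle\alpha+z|\,G_N(dz)$, and
$$\mathcal S=\{S_N(\alpha):N+|\alpha|^2\le E\},\qquad \mathcal J=\{S_N(\beta):N+|\beta|^2\le P\}.$$
The channel $\mathcal N$ maps the sender's mode $\hat a$ and the jammer's mode $\hat b$ to the output mode $(\hat a+\hat b)/\sqrt2$. The heterodyne distribution of a state is $Q_\rho(d\gamma)=\langle\gamma|\rho|\gamma\rangle\,d^2\gamma/\pi$, and likewise for several modes. Total variation distance is $d(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. All families of states and measures are assumed measurable.

**Definition 1 (Ensembles).** An ensemble is a real random variable $r$ together with one-mode states $\rho_r$ such that $\mathbb E\rho_r\in\mathcal S$. The class $\mathcal Q_q$ contains all ensembles. The class $\mathcal Q_g$ contains those in which every $\rho_r$ is a mixture of Gaussian states. The class $\mathcal Q_c$ contains those in which every $\rho_r$ is a mixture of coherent states.

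**Definition 2 (Correlated Code, CC).** An $(n,M)$ CC over a class $\mathcal Q$ assigns to each message $m\in[M]$, time $i\le n$ and record $r_1,\dots,r_{i-1}$ an ensemble from $\mathcal Q$. The outcome $r_i$ is drawn from this ensemble, and the corresponding state $\rho_i$ is transmitted. The decoder is a POVM $\{D_m\}$ on the $n$ output modes. It is a *homodyne decoder* if it depends only on the outcomes of measuring $\hat x$ on each mode. With $\omega_m=\mathbb E[\rho_1\otimes\dots\otimes\rho_n\mid m]$, the error probability is
$$\mathrm{err}(\mathcal C)=\sup_{\sigma_1,\dots,\sigma_n\in\mathcal J}\ \frac1M\sum_{m=1}^M\operatorname{Tr}\big[(\mathbb 1-D_m)\,\mathcal N^{\otimes n}(\omega_m\otimes\sigma_1\otimes\dots\otimes\sigma_n)\big].\tag{1}$$

**Remark 1.** In [10] the sender prepares $\rho_{SR}$ with $\rho_R\in\mathcal S$ and homodynes $S$. This produces an ensemble, so every CC of [10] is a CC over $\mathcal Q_q$. Conversely, a finite ensemble is obtained in this way by storing $r$ in disjointly supported wave packets on $S$. The classes are therefore distinguished by the conditional states, rather than by entanglement between $S$ and $R$. Split thermal light belongs to $\mathcal Q_c$, and a homodyned TMSV belongs to $\mathcal Q_g$.

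**Definition 3 (Collective Code).** An $(n,M)$ collective code consists of a POVM $\{D_m\}$ and arbitrary $n$-mode states $\omega_1,\dots,\omega_M$ whose one-mode marginals are mixtures of states from $\mathcal S$. Its error probability is given by (1).

Every CC is a collective code. Collective codes also allow entanglement between pulses and joint measurements on the retained modes.

**Theorem 1.** *Fix $E>0$ and $\varepsilon>0$, and let $(\mathcal Q,\kappa)$ be one of $(\mathcal Q_c,\kappa_c)$, $(\mathcal Q_g,\kappa_g)$, $(\mathcal Q_q,\kappa_q)$. There is a $P_0$ such that the following hold for all $P\ge P_0$.*

1. *Every $(n,M)$ CC over $\mathcal Q$, with any decoder, satisfies*
$$\mathrm{err}(\mathcal C)\ge\frac{M-1}{2M}\exp\big(-n\,e^{-(\kappa-\varepsilon)P}\big).$$

2. *Every $(n,M)$ collective code satisfies*
$$\mathrm{err}(\mathcal C)\ge\frac{M-1}{2M}\Big(1-\sqrt{n\,e^{-(\kappa_q-\varepsilon)P}}\Big).$$

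3. *For every $n\ge e^{(\kappa+\varepsilon)P}$ there is a CC over $\mathcal Q$ with a homodyne decoder and $M=\lfloor e^{nE/(1000P)}\rfloor$ messages whose error probability, for every message and every jamming sequence, is at most*
$$\exp\big(-n\,e^{-(\kappa+\varepsilon)P}\big).$$

**Corollary 1.** *Fix $E>0$. Let $n(P,\lambda)$ be the least blocklength of a two-message CC over $\mathcal Q$ with $\mathrm{err}\le\lambda$. As $P\to\infty$,*
$$n(P,\lambda)=e^{(\kappa+o(1))P}\ln(1/\lambda)$$
*uniformly in $0<\lambda\le1/5$, both for homodyne and for arbitrary decoders. For collective codes and fixed $0<\lambda<1/4$, the least blocklength is $e^{(\kappa_q+o(1))P}$.*

*Proof.* Property 1 gives $n\ge e^{(\kappa-\varepsilon)P}\ln\frac1{4\lambda}$, and $\ln\frac1{4\lambda}\ge\frac18\ln\frac1\lambda$ for $\lambda\le1/5$. Property 2 gives $n\ge(1-4\lambda)^2e^{(\kappa_q-\varepsilon)P}$. Property 3, restricted to two messages, shows that $n=\lceil e^{(\kappa+\varepsilon)P}\ln\frac1\lambda\rceil$ suffices. ∎

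**Remark 2.** With $n$ shared random signs $s_i$, the sender can transmit $|\pm s_i\sqrt E\rangle$ and the receiver can correlate its homodyne outcomes with the $s_i$. The usual sub-Gaussian tail bound then gives error at most $e^{-nE/(2P+1)}$. The exponential cost in Theorem 1 is thus entirely due to the missing CR.

**Remark 3.** The lower bound on the capacity $C_Q$ that results from the proof in [10] decays exponentially in $P$. Property 3 gives $C_Q\ge E/(1000P)$ for large $P$. At fixed $E$ this is the right order, since the jamming state $S_P(0)$ limits homodyne decoders to the rate $\frac12\ln\big(1+\frac{4E+1}{2P+1}\big)$.

**Remark 4.** It is noted in [10] that a pulse may exceed the energy limit after conditioning on the sender's measurement. The proof below shows that the effect depends on such pulses: for large $P$, the jammer can imitate every pulse that stays well below $P$ photons. We do not determine the $o(P)$ terms in the exponents.

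### Proof of property 1

We may assume $\varepsilon<\kappa$. Choose $0<s<\kappa$ and $0<\delta\le1/7$ with $s(1-4\delta)^2>\kappa-\varepsilon/2$, and set
$$p=e^{-(\kappa-\varepsilon/2)P},\qquad G=G_{\delta P-1}.$$
The jammer will use only states $S_{\delta P}(\beta)$ with $|\beta|\le(1-\delta)\sqrt P$. These lie in $\mathcal J$ because $\delta+(1-\delta)^2\le1$.

**Effective Channel.** Let $\chi_\rho(\xi)=\operatorname{Tr}\rho\,e^{\xi\hat a^\dagger}e^{-\bar\xi\hat a}$. The output for the input $\rho\otimes\sigma$ has characteristic function $\chi_\rho(\xi/\sqrt2)\chi_\sigma(\xi/\sqrt2)$. Moreover,
$$\chi_{S_N(\beta)}(\xi)=e^{\xi\bar\beta-\bar\xi\beta-N|\xi|^2},\qquad \chi_\rho(\xi)e^{-|\xi|^2}=\int e^{\xi\bar\gamma-\bar\xi\gamma}\,Q_\rho(d\gamma).$$
The same identities hold for $n$ modes. If the sender transmits $\omega$ and the jammer transmits $\bigotimes_iS_{\delta P}(\beta_i)$, the output is therefore the mixture of coherent states
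$$\mathbb E\,\big|W/\sqrt2\big\rangle\big\langle W/\sqrt2\big|,\qquad W=\Gamma+\beta^n+Z,\tag{2}$$
where $\Gamma\sim Q_\omega$ and $Z\sim G^{\otimes n}$ are independent. The decision of any decoder is thus a randomized function of the classical vector $W$.

Let the jammer draw a message $l$ uniformly, and then draw $\beta^n$ from a distribution that depends on $l$. Denote by $W_{m,l}$ the law of $W$ when the true message is $m$. For $m\ne l$, the error probabilities in the situations $(m,l)$ and $(l,m)$ add up to at least $1-d(W_{m,l},W_{l,m})$. Summing over pairs gives
$$\mathrm{err}(\mathcal C)\ge\frac{M-1}{2M}\min_{m\ne l}\big(1-d(W_{m,l},W_{l,m})\big).\tag{3}$$

**The Attack.** Take $\theta$ from Lemma 1 in the Appendix, and call a state $\rho$ *tame* if
$$\int e^{\theta|\gamma|^2}Q_\rho(d\gamma)\le e^{\theta(1-4\delta)^2P}.\tag{4}$$
By Lemma 1 and Markov's inequality, any ensemble in $\mathcal Q$ yields a non-tame state with probability at most $Ce^{-s(1-4\delta)^2P}$. This is at most $p$ for large $P$.

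Lemma 2, applied with $A=\kappa$, provides a fixed probability measure $U$ on $\mathbb C$. It also provides, for every tame $\rho$, a probability measure $\Lambda_\rho:=\Lambda_{Q_\rho}$ on the disc $|\beta|\le(1-\delta)\sqrt P$ such that
$$d(\Lambda_\rho*G,\ Q_\rho*U*G)\le e^{-\kappa P}.\tag{5}$$

The jammer simulates the encoder for message $l$ and obtains a record with states $\rho'_1,\dots,\rho'_n$. Given this record, it draws the $\beta_i$ independently, with $\beta_i\sim\Lambda_{\rho'_i}$ if $\rho_i'$ is tame and $\beta_i=0$ otherwise.

**Symmetry.** Both $W_{m,l}$ and $W_{l,m}$ are averages over the same pair of independent records, one for $m$ with states $\rho_i$ and one for $l$ with states $\rho_i'$. The tail bound holds conditionally on the past, so all $2n$ states are tame with probability at least $(1-p)^{2n}$. For such records, the two conditional laws are
$$\bigotimes_{i=1}^nQ_{\rho_i}*\Lambda_{\rho_i'}*G\qquad\text{and}\qquad\bigotimes_{i=1}^nQ_{\rho_i'}*\Lambda_{\rho_i}*G.$$
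By (5), both $i$-th factors are within $e^{-\kappa P}$ of $Q_{\rho_i}*Q_{\rho_i'}*U*G$.

The overlap $1-d(\mu,\nu)=\int\min(d\mu,d\nu)$ is jointly concave, and it is supermultiplicative on product measures. Hence, for large $P$,
$$1-d(W_{m,l},W_{l,m})\ge\big[(1-p)^2(1-2e^{-\kappa P})\big]^n\ge\exp\big(-n\,e^{-(\kappa-\varepsilon)P}\big).$$
Inserting this into (3) proves the claim. ∎

### Proof of property 2

Let $\kappa=\kappa_q$, and keep $s,\delta,p,G$ from the previous proof. Choose $\theta\in(0,1)$ so small that
$$b:=\frac{\theta\,(1-4\delta)^2}{-\ln(1-\theta)}\qquad\text{satisfies}\qquad sb>\kappa-\varepsilon/2.$$
Let $\nu=\lfloor bP\rfloor-1$ and $\mathcal F=\operatorname{span}\{|0\rangle,\dots,|\nu\rangle\}$. By identity (8) in the Appendix, every state on $\mathcal F$ satisfies (4) for this $\theta$. The map $\rho\mapsto\Lambda_\rho$ from Lemma 2 is affine, and it sends all states on $\mathcal F$ to probability measures. It is therefore a POVM $\Lambda$ on $\mathcal F$.

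By (9) and Markov's inequality, each mode of $\omega_l$ holds more than $\nu$ photons with probability at most $p$, for large $P$. If $np\ge1$ there is nothing to prove. Otherwise let $\omega_l'$ be the normalized projection of $\omega_l$ onto $\mathcal F^{\otimes n}$. The gentle measurement lemma gives $\frac12\|\omega_l-\omega_l'\|_1\le\sqrt{np}$. The jammer draws $\beta^n$ from the outcome distribution of $\Lambda^{\otimes n}$ on $\omega_l'$.

Then $\beta^n+Z$ is the outcome of applying the POVM $\rho\mapsto\Lambda_\rho*G$ to each mode of $\omega'_l$. Replace this POVM by $\rho\mapsto Q_\rho*U*G$, one mode at a time. Given the outcomes on all other modes, the mode in question is in some state on $\mathcal F$. By (5), each replacement thus changes the joint law by at most $e^{-\kappa P}\le p$. It follows that
$$d\big(W_{m,l},\ Q_{\omega_m}*Q_{\omega_l}*(U*G)^{\otimes n}\big)\le np+\sqrt{np}\le2\sqrt{np}.$$
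The second measure is symmetric in $m$ and $l$. Therefore
$$d(W_{m,l},W_{l,m})\le4\sqrt{np}\le\sqrt{n\,e^{-(\kappa-\varepsilon)P}}$$
for large $P$, and (3) proves the claim. ∎

### Proof of property 3

In this proof we set $L=\sqrt{2P}$ and $p=e^{-(\kappa+\varepsilon/2)P}$. Fix a jamming sequence $S_{N_i}(\beta_i)$. The receiver's homodyne outcomes, multiplied by $\sqrt2$, are
$$Y_i=X_i+\mu_i+Z_i.\tag{6}$$
Here $X_i$ is the outcome that measuring $\hat x$ on the sender's mode would give, and $\mu_i=\sqrt2\operatorname{Re}\beta_i\in[-L,L]$. The $Z_i$ are centered Gaussians of variance $N_i+\frac12$, independent of each other and of the sender.

**Heralded Pulses.** We first find constants $\delta\in(0,1)$ and $B$, independent of $P$, for which the following holds when $P$ is large. There is an ensemble in $\mathcal Q$ with average $S_E(0)$ and a flag $a=a(r)\in\{-1,0,1\}$ such that $\mathbb P(a=1)=\mathbb P(a=-1)=p$ and
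$$\mathbb E[aX\mid a\neq0]\ge(1+\delta)L,\qquad \mathbb E\big[e^{2|X|/L}\mid a\ne0\big]\le B.\tag{7}$$

For $\mathcal Q_g$, homodyne one half of a TMSV with marginal $S_E(0)$. For $\mathcal Q_c$, homodyne the first mode of $\int|b\alpha\rangle\langle b\alpha|\otimes|\alpha\rangle\langle\alpha|\,G_E(d\alpha)$, where $b>0$. In both cases $X$ is the sum of its conditional mean $\Delta=\mathbb E[X\mid r]$ and an independent centered Gaussian of variance at most $E+\frac12$. The variable $\Delta$ is a centered Gaussian whose variance is, respectively,
$$\sigma^2=\frac{E(E+1)}{E+\frac12}=\frac1{\kappa_g},\qquad \sigma^2=\frac{b^2E^2}{b^2E+\frac12}\ \xrightarrow{\ b\to\infty\ }\ \frac1{\kappa_c}.$$
Choose $\delta$, and $b$ if needed, with $(1+\delta)^2/\sigma^2<\kappa+\varepsilon/2$. Put $t=(1+\delta)L$. Then
$$\mathbb P(t\le\Delta\le t+1)=e^{-(1+\delta)^2P/\sigma^2-O(\sqrt P)}\ge p.$$
Pick $t'\le t+1$ with $\mathbb P(t\le\Delta\le t')=p$. Set $a=\operatorname{sgn}\Delta$ if $t\le|\Delta|\le t'$, and $a=0$ otherwise. Both parts of (7) follow.

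For $\mathcal Q_q$, choose $\delta$ with $(1+2\delta)^2\kappa<\kappa+\varepsilon/2$ and an even integer $w\ge(1+2\delta)/\delta$. With $\nu=\lceil(1+2\delta)^2P\rceil$, define the orthogonal unit vectors
$$|\psi_\pm\rangle=\frac1{\sqrt w}\sum_{j=\nu+1}^{\nu+w}(\pm1)^j|j\rangle.$$
The eigenvalues of $S_E(0)$ are $e^{-\kappa j}/(E+1)$, and for large $P$ they exceed $p$ for all $j\le\nu+w$. Hence
$$S_E(0)=p|\psi_+\rangle\langle\psi_+|+p|\psi_-\rangle\langle\psi_-|+(1-2p)\rho_0$$
for some state $\rho_0$. This is the required ensemble. It can be produced by a three-outcome measurement on one half of a TMSV [18].

Parity exchanges $\psi_+$ and $\psi_-$, and
$$\langle\psi_+|\hat x|\psi_+\rangle=\frac{\sqrt2}{w}\sum_{j=\nu+2}^{\nu+w}\sqrt j\ \ge\ \Big(1-\frac1w\Big)\sqrt{2\nu}\ \ge\ (1+\delta)L.$$
Normal ordering gives, for real $\tau$,
$$\langle\psi_\pm|e^{\tau\hat x}|\psi_\pm\rangle=e^{\tau^2/4}\big\|e^{\tau\hat a/\sqrt2}\psi_\pm\big\|^2\le e^{\tau^2/4+|\tau|\sqrt{2(\nu+w)}}.$$
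For $\tau=\pm2/L$ this is bounded uniformly in large $P$, which proves (7).

**The Code.** Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $k=n_1p$. A *key* is a vector $\mathbf a\in\{-1,0,1\}^{n_1}$ whose number $|\mathbf a|$ of nonzero entries lies in $[k,4k]$. For large $P$, the number of keys is at most
$$p^{-4k}(1+2p)^{n_1}\le e^{n_1p\,(2+4\ln(1/p))}\le e^{nE/(1000P)}.$$
A *label* is a pair $u=(m,\mathbf a)$ of a message and a key. The number $M'$ of labels then satisfies $2M'\le e^{n_2E/(200P)}$. Lemma 3 assigns to each label a word $c_u\in\{-1,1\}^{n_2}$.

In the first $n_1$ uses, the sender transmits the heralded ensemble and records the flags $\mathbf a$. In the last $n_2$ uses, it transmits the coherent states $|\sqrt E\,c_{u,i}\rangle$ for the *true label* $u=(m,\mathbf a)$. If $\mathbf a$ is not a key, it sends vacuum instead.

Write $Y'$ for the last $n_2$ outputs. The receiver forms the list
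$$\mathcal L=\big\{v:\langle Y',c_v\rangle\ge\tfrac12n_2\sqrt{2E}\big\}.$$
A label $(m',\mathbf a')$ *passes* if
$$\sum_{i\le n_1}a_i'Y_i\ge(1+\delta/2)\,L\,|\mathbf a'|.$$
If exactly one label in $\mathcal L$ passes, the receiver outputs its message. Otherwise it outputs an arbitrary message.

**Error Analysis.** By (6), $Y'=\sqrt{2E}\,c_u+\mu'+Z'$, where $\mu'\in[-L,L]^{n_2}$ and $Z'$ has independent centered Gaussian entries of variance at most $P+1$. Define
$$\mathcal B=\big\{v:|\langle\mu',c_v\rangle|\ge\tfrac14n_2\sqrt{2E}\big\}.$$
This set depends only on the jamming sequence, and Lemma 3 gives $|\mathcal B|<J:=\lceil64P/E\rceil$. We bound five events for large $P$.

(i) *The flags do not form a key.* Since $|\mathbf a|$ is binomial with mean $2k$, the Chernoff bounds give probability at most $2e^{-k/4}$.

(ii) *The true label lies in $\mathcal B$.* Each key occurs with probability at most $p^k\le e^{-k}$, so this event has probability at most $Je^{-k}$.

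(iii) *Some label $v$ has $|\langle Z',c_v\rangle|\ge\frac18n_2\sqrt{2E}$.* The probability is at most
$$2M'e^{-n_2E/(64(P+1))}\le e^{-n_2E/(200P)}\le e^{-k}.$$

(iv) *Some label in $\mathcal B$ passes.* Without conditioning on the flags, $X_1,\dots,X_{n_1}$ are independent centered Gaussians of variance $E+\frac12$. For a fixed key $\mathbf a'$, the sum $\sum_ia_i'Y_i$ is thus Gaussian. Its mean is at most $L|\mathbf a'|$, and its variance is at most $(E+P+1)|\mathbf a'|\le L^2|\mathbf a'|$. The event therefore has probability at most $Je^{-\delta^2k/8}$.

(v) *The flags form a key, but the true label fails.* Condition on the set $I$ of nonzero flags, where $|I|\ge k$. The variables $\zeta_i=a_iY_i/L$, $i\in I$, are independent. The signs $a_i$ are uniform and independent of the jammer. Hence (7) gives $\mathbb E\zeta_i\ge1+\delta$ and $\mathbb Ee^{2|\zeta_i|}\le B'$, with $B'\geq1$ independent of $P$. For $0\le\tau\le1$ we have $e^{-\tau\zeta}\le1-\tau\zeta+\tau^2e^{2|\zeta|}$, so
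$$\mathbb P\Big(\sum_{i\in I}\zeta_i<(1+\delta/2)|I|\Big)\le e^{-|I|(\tau\delta/2-\tau^2B')}.$$
Taking $\tau=\delta/(4B')$ bounds the probability by $e^{-\delta^2k/(16B')}$.

Suppose none of (i)–(iii) occurs. The true label then satisfies
$$\langle Y',c_u\rangle>\big(1-\tfrac14-\tfrac18\big)n_2\sqrt{2E}.$$
By Lemma 3(a), every other label $v\notin\mathcal B$ satisfies
$$\langle Y',c_v\rangle<\big(\tfrac18+\tfrac14+\tfrac18\big)n_2\sqrt{2E}.$$
Thus $u\in\mathcal L\subset\{u\}\cup\mathcal B$. If (iv) and (v) do not occur either, the decoder is correct.

The error probability is therefore at most $(2J+4)e^{-ck}$, with $c>0$ independent of $P$ and $n$. Put $y=ne^{-(\kappa+\varepsilon)P}\ge1$. Since $k\ge\frac13ye^{\varepsilon P/2}$ and $J=O(P)$, the error is at most $e^{-y}$ for large $P$. ∎

## 3 Appendix

The first lemma bounds the probability of a strong pulse. It is where the three exponents enter the lower bound.

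**Lemma 1.** *Let $\Phi_\theta(\rho)=\int e^{\theta|\gamma|^2}Q_\rho(d\gamma)$, and let $(\mathcal Q,\kappa)$ be as in Theorem 1. For every $0<s<\kappa$ there are $\theta\in(0,1)$ and $C<\infty$, depending only on $E$, $s$ and $\mathcal Q$, such that every ensemble in $\mathcal Q$ satisfies*
$$\mathbb E\,\Phi_\theta(\rho_r)^{s/\theta}\le C.$$

*Proof.* We take $\theta\le s$, so that $y\mapsto y^{s/\theta}$ is convex. Let $\mathbb E\rho_r=S_N(\alpha)$.

*The class $\mathcal Q_q$.* Integration in the Fock basis gives
$$\Phi_\theta(\rho)=\operatorname{Tr}\rho\,(1-\theta)^{-(\hat n+1)}.\tag{8}$$
For $0<s'<\kappa_q$, the number $c=e^{s'}-1$ satisfies $cE<1$, and
$$\operatorname{Tr}S_N(\alpha)e^{s'\hat n}=\frac{1}{1-cN}\exp\Big(\frac{c|\alpha|^2}{1-cN}\Big)\le\frac1{1-cE}\exp\Big(\frac{cE}{1-cE}\Big).\tag{9}$$
By Jensen's inequality, $\Phi_\theta(\rho)^{s/\theta}\le\operatorname{Tr}\rho\,e^{s'(\hat n+1)}$ with $s'=-s\ln(1-\theta)/\theta$. For small $\theta$ we have $s'<\kappa_q$, and (9) gives the claim.

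*The classes $\mathcal Q_g$ and $\mathcal Q_c$.* By Jensen's inequality, we may refine the ensemble into Gaussian states with a random mean $\bar x\in\mathbb R^2$ and a random covariance matrix $V$. For $\mathcal Q_c$ we may take $V=\frac12\mathbb 1$. Comparing moment generating functions of the quadratures yields
$$\mathbb E\,e^{t\cdot\bar x+t^TVt/2}=e^{t\cdot\bar x_0+(N+1/2)|t|^2/2},\qquad t\in\mathbb R^2,\tag{10}$$
where $\bar x_0$ is the mean of $S_N(\alpha)$ and $|\bar x_0|^2\le2E$.

Letting $|t|\to\infty$ along a countable dense set of directions shows that $V\le(N+\frac12)\mathbb 1$ almost surely. The uncertainty relation $\det V\ge\frac14$ then gives $V\ge\mathbb 1/(4N+2)$. We have
$$N+\tfrac12-\tfrac1{4N+2}\le\tfrac1{\kappa_g},\qquad N+\tfrac12-\tfrac12\le\tfrac1{\kappa_c}.$$
For both classes, (10) therefore implies $\mathbb Ee^{t\cdot\bar x}\le e^{t\cdot\bar x_0+|t|^2/(2\kappa)}$. Put $t=\sqrt{s'}g$ and average over a standard Gaussian $g\in\mathbb R^2$. This shows that for every $s'<\kappa$, the expectation $\mathbb Ee^{s'|\bar x|^2/2}$ is bounded by a constant depending only on $E$ and $s'$.

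The heterodyne outcome of a Gaussian state is $(\bar x+\xi)/\sqrt2$, where $\xi$ is a centered Gaussian with covariance $V+\frac12\mathbb 1\le(E+1)\mathbb 1$. With $\eta=1-\theta(E+1)>0$, a Gaussian integral gives
$$\Phi_\theta\le\eta^{-1}e^{\theta|\bar x|^2/(2\eta)}.$$
Choosing $\theta$ so small that $s'=s/\eta<\kappa$ completes the proof. ∎

The second lemma lets the jammer imitate an unbounded displacement by a bounded one.

**Lemma 2.** *Fix $\theta\in(0,1)$, $0<\delta\le1/7$ and $A>0$. For all sufficiently large $P$ there are a probability measure $U$ on $\mathbb C$ and signed measures $\Lambda_\gamma$, $\gamma\in\mathbb C$, supported in $|\beta|\le(1-\delta)\sqrt P$, with the following property. If a probability measure $F$ satisfies*
$$\int e^{\theta|\gamma|^2}F(d\gamma)\le e^{\theta(1-4\delta)^2P},\tag{11}$$
*then $\Lambda_F=\int\Lambda_\gamma F(d\gamma)$ is a probability measure, and with $G=G_{\delta P-1}$,*
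$$d(\Lambda_F*G,\ F*U*G)\le e^{-AP}.$$

*Proof.* Identify $\mathbb C$ with $\mathbb R^2$. Let $h=\delta\sqrt P$, let $U$ be uniform on the square $[-h,h]^2$, and set $K=\lceil P/\sqrt{\ln P}\rceil$. We use that $K=o(P)$, whereas $K\ln P/P\to\infty$.

**Moving Moments.** Let $\ell_j$ be the Legendre polynomials, normalized to be orthonormal for the uniform distribution on $[-1,1]$. They satisfy $|\ell_j(x)|\le\sqrt{2j+1}$ on $[-1,1]$ and $|\ell_j(x)|\le\sqrt{2j+1}\,(2+2|x|)^j$ on $\mathbb R$. For $v\in\mathbb R^2$ and $u$ in the square, define
$$R(v,u)=\int\prod_{i=1}^2\ \sum_{j=0}^K\ell_j\Big(\frac{v_i+u_i'}h\Big)\ell_j\Big(\frac{u_i}h\Big)\,U(du').$$
By orthonormality, every polynomial $f$ of degree at most $K$ satisfies
$$\int f(u)R(v,u)\,U(du)=\int f(v+u)\,U(du).\tag{12}$$
Using $1+y\le2e^{y^2}$, we also obtain
$$|R(v,u)|\le(K+1)^4\Big(5+\frac{2|v|}h\Big)^{2K}\le He^{2K|v|^2/P},\qquad H:=(K+1)^4\Big(\frac{10}\delta\Big)^{2K}.\tag{13}$$
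Set $\xi=e^{-2K}/H$, so that $\xi=e^{-o(P)}$.

Let $D$ be the disc $|\gamma|\le(1-3\delta)\sqrt P$. Define $\Lambda_\gamma$ by
$$\int f\,d\Lambda_\gamma=\begin{cases}\displaystyle\int f(\gamma+u)\big[1-\xi R(-\gamma,u)\big]U(du)+\xi\int f(u)\,U(du),&\gamma\in D,\\[3mm]\displaystyle\int f(u)R(\gamma,u)\,U(du),&\gamma\notin D.\end{cases}$$
Since $|u|\le\sqrt2\delta\sqrt P$, these measures are supported in $|\beta|\le(1-\delta)\sqrt P$. In both cases, (12) shows that $\int f\,d\Lambda_\gamma=\int f(\gamma+u)U(du)$ for polynomials of degree at most $K$. Hence $\Lambda_F$ and $F*U$ have the same moments up to degree $K$. In particular, $\Lambda_F$ has total mass one.

**Positivity.** For $\gamma\in D$, the bracket $1-\xi R(-\gamma,u)$ is nonnegative by (13). The remaining contributions to $\Lambda_F$ add up to the measure
$$\Big[\xi F(D)+\int_{D^c}R(\gamma,u)F(d\gamma)\Big]U(du).\tag{14}$$
We have $(1-3\delta)^2-(1-4\delta)^2=\delta(2-7\delta)\ge\delta$. Once $2K/P\le\theta$, condition (11) gives
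$$F(D^c)\le e^{-\theta\delta P}\le\tfrac12,\qquad\int_{D^c}e^{2K|\gamma|^2/P}F(d\gamma)\le e^{2K-\theta\delta P}.$$
The bracket in (14) is thus at least $\xi/2-e^{-\theta\delta P}/\xi$. This is positive for large $P$, because $\xi=e^{-o(P)}$. So $\Lambda_F$ is a probability measure.

**Hiding the Higher Moments.** Let $N=\delta P-1$, and let $g$ be the density of $G$. The generating function of the Hermite polynomials gives
$$\frac{g(z-\beta)}{g(z)}=\sum_{j\ge0}T_j(\beta,z).$$
Here $T_j$ is a homogeneous polynomial of degree $j$ in the two real coordinates of $\beta$. The functions $T_j(\beta,\cdot)$ are orthogonal in $L^2(G)$, with squared norms $(2|\beta|^2/N)^j/j!$.

For $t\ge1$ and $y\ge0$ we have $\sum_{j>K}y^j/j!\le t^{-K}e^{ty}$. Take $t=\sqrt P$. The remainder $\sum_{j>K}T_j(\beta,\cdot)$ then has $L^2(G)$ norm, and hence $L^1(G)$ norm, at most $P^{-K/4}e^{\sqrt P|\beta|^2/N}$. The terms with $j\le K$ cancel by moment matching, so
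$$d(\Lambda_F*G,\ F*U*G)\le P^{-K/4}\int e^{\sqrt P|\beta|^2/N}\,(\Lambda_F+F*U)(d\beta).$$

The integral against $\Lambda_F$ is $e^{O(\sqrt P)}$, since $|\beta|^2\le P$ on its support. For $F*U$, use $|\gamma+u|^2\le2|\gamma|^2+4\delta^2P$. The number $\theta'=2\sqrt P/N$ is at most $\theta$ for large $P$, so Jensen's inequality and (11) give
$$\int e^{\theta'|\gamma|^2}F(d\gamma)\le e^{\theta'P}=e^{O(\sqrt P)}.$$
Altogether the distance is at most $\exp\big(-\frac14P\sqrt{\ln P}+O(\sqrt P)\big)$, uniformly in $F$. This is smaller than $e^{-AP}$ for large $P$. ∎

The last lemma is a routine random-coding estimate.

**Lemma 3.** *Let $P\ge2E$, $L=\sqrt{2P}$, $J=\lceil64P/E\rceil$ and $2M'\le e^{n_2E/(200P)}$. There are words $c_1,\dots,c_{M'}\in\{-1,1\}^{n_2}$ such that*

*(a) $\langle c_u,c_v\rangle\le n_2/8$ for all $u\ne v$;*

*(b) for every $\mu\in[-L,L]^{n_2}$, fewer than $J$ indices $u$ satisfy $|\langle\mu,c_u\rangle|\ge\frac14n_2\sqrt{2E}$.*

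*Proof.* Draw all entries independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $\frac12M'^2e^{-n_2/128}\le\frac18$.

If (b) fails, there are $J$ distinct indices $u_j$, a choice of signs and a vector $\mu$ with
$$\Big\langle\mu,\sum_{j=1}^J\pm c_{u_j}\Big\rangle\ge\tfrac14Jn_2\sqrt{2E}.$$
By linearity we may take $\mu\in\{-L,L\}^{n_2}$. For fixed indices, signs and $\mu$, Hoeffding's inequality bounds the probability of this event by $e^{-Jn_2E/(32P)}$. So (b) fails with probability at most
$$2^{n_2}(2M')^Je^{-Jn_2E/(32P)}\le2^{n_2}e^{-Jn_2E/(64P)}\le2/e.$$
Since $\frac18+\frac2e<1$, suitable words exist. ∎
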